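# How much noise survives norm-preserving Fisher–Rao registration? An exact answer at separated resolutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging $n$ observations reduces the energy of independent noise by the factor $1/n$. In this paper, we ask what replaces this factor when the observations are first aligned by norm-preserving Fisher–Rao registration. We let each noise function take independent values on a grid, and we refine the $n$ grids at widely separated rates. For fixed $n$, we prove that the energy of the global Karcher mean has a limit, which is governed by the largest root of the mixed characteristic polynomial of Marcus, Spielman and Srivastava. This holds for arbitrary scalings and square-integrable signals and noises, and also for functions with several nonnegative channels. For pure symmetric scalar noise, the factor $1/n$ becomes exactly $(1+n^{-1/2})/2$. For a common scalar signal with equal scalings, we obtain the limiting energy and the limit of the integrated estimate in closed form. For two observations, we prove that no other way of refining the grids, a common grid included, leaves less energy. For three or more observations this last question remains open.

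**Keywords:** registration; Karcher mean; additive noise; time warping; mixed characteristic polynomial

**AMS Subject Classifications:** 62G20; 62R10

## 1. Introduction

Functional observations are usually aligned in time before they are averaged. In the Fisher–Rao framework (Srivastava, Wu, Kurtek, Klassen, and Marron 2011), a warping $\gamma$ of $[0,1]$ acts on $f\in\mathbb L^2$ by the norm-preserving transformation $(f,\gamma)=(f\circ\gamma)\sqrt{\dot\gamma}$, and the observations are aligned to their Karcher mean. Cleveland, Wu, and Srivastava (2016) applied this procedure to the model
$$q_i=(c_iq+e_i,\gamma_i),\qquad i=1,\dots,n.\tag{1}$$
Here $q$ is the signal, $c_i>0$ is a scaling, and the noise $e_i$ takes independent values at different times, with mean $0$ and variance $\sigma^2$.

Their argument removes the noises one at a time (their Lemma A.3 and Corollary A.4). Each noise is orthogonal to the other function under any fixed warping, and is therefore dropped from the optimisation over warpings. They conclude that the estimate contains only the average noise, of energy $\sigma^2/n$.

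However, Devilliers, Allassonnière, Trouvé, and Pennec (2017a) pointed out that such a noise may not be measurable. They proved that, for noise with values in a Hilbert space, Karcher means in quotient spaces are usually inconsistent. The quantitative theory consists mainly of bounds and expansions. For large noise, the bias is linear in $\sigma$, with a constant defined by a variational problem (Devilliers, Pennec, and Allassonnière 2017b). For small noise, an expansion is available in finite dimensions (Miolane, Holmes, and Pennec 2017). Recent work discusses the effect for elastic means (Chabassier, Olivier, Josse, and Scornet 2026) and analyses its analogue in Procrustes problems (Yin and Ling 2026). We know of no exact value for the warping group when the noisy functions change sign.

This leads to our question: *if the noises are sent to the continuum one at a time, but the warpings are optimised before the limit, what replaces $\sigma^2/n$?* We take $e_i$ to be constant on each of $m_i$ equal cells, with i.i.d. values, and let
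$$m_1\to\infty,\qquad m_{i+1}/m_i\to\infty\quad(1\le i<n).\tag{2}$$
We call such resolutions *separated*.

In this regime the problem is exactly solvable. Suppose that all $c_i=1$, and let $\alpha(t)$ and $\beta(t)$ be the mean squares of the positive and negative parts of $q(t)+e_i(t)$. Then the average $\hat q$ of the optimally aligned functions satisfies
$$\|\hat q\|^2\ \longrightarrow\ \int_0^1\left(\frac{\alpha+\beta}{2}+\sqrt{\frac{(\alpha-\beta)^2}{4}+\frac{\alpha\beta}{n}}\right)dt\tag{3}$$
in probability. For $q=0$ and symmetric noise, the limit is $\sigma^2(1+n^{-1/2})/2$. Equation (3) is a special case of a general formula involving the mixed characteristic polynomial, which Marcus, Spielman, and Srivastava (2015) introduced to solve the Kadison–Singer problem.

The closest work on separated scales is in coding theory. Bukh and Ma (2014) studied common subsequences of periodic words with very different periods. Guruswami, Haeupler, and Shahrasbi (2020) used a martingale across scales to bound the number of such words that can be close to one string. Their results concern edit distance and do not give an exact value for a joint alignment. Our proofs borrow three further ideas: successive weighting of rank-one matrices (Batson, Spielman, and Srivastava 2012), nested laminates (Milton 2002), and, for two observations, planar duality in the spirit of Keller (1964).

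Section 2 sets up the alignment problem and the limiting functional. Section 3 proves the limit theorems. Section 4 gives examples and compares separated resolutions with other resolutions. Section 5 concludes, and the appendix contains the supporting lemmas.

## 2. Methods

### 2.1. Aligned energy and the Karcher mean

Let $\Gamma$ be the group of absolutely continuous increasing bijections of $[0,1]$ with $\dot\gamma>0$ a.e. The elastic distance is $d([f],[h])=\inf_{\gamma\in\Gamma}\|h-(f,\gamma)\|$. Functions may be vector-valued, and $n\ge2$ is fixed throughout.

**Definition 1** A *path* is an absolutely continuous curve $(\gamma_1,\dots,\gamma_n)$ in $[0,1]^n$ with nondecreasing coordinates. For $f=(f_1,\dots,f_n)$, its *score* is
$$\int\Big|\sum_i f_i(\gamma_i)\sqrt{\dot\gamma_i}\Big|^2dt.$$
The *aligned energy* $V(f)$ is the supremum of all scores.

**Lemma 2.1**

(a) *We have $V(f)=\sup_{\gamma_i\in\Gamma}\|\sum_i(f_i,\gamma_i)\|^2$. Thus $V$ is unchanged when the $f_i$ are warped, and $\sqrt V$ is 1-Lipschitz in each $f_i$.*

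(b) *Suppose that $\mu\in\mathbb L^2$ and $\gamma_i^*\in\Gamma$ satisfy*
$$\sum_i\|\mu-(f_i,\gamma_i^*)\|^2\le\inf_h\sum_id^2([f_i],[h])+\varepsilon,$$
*and let $\hat q=n^{-1}\sum_i(f_i,\gamma_i^*)$. Then $\|\mu-\hat q\|^2\le\varepsilon/n$ and $0\le V(f)/n^2-\|\hat q\|^2\le\varepsilon/n$.*

*Proof* Extending a path to run from $(0,\dots,0)$ to $(1,\dots,1)$ does not lower its score. Parametrise the extension by $[0,1]$. Then $\gamma_i^\delta(t)=(1-\delta)\gamma_i(t)+\delta t$ lies in $\Gamma$, and $(f_i,\gamma_i^\delta)\to(f_i,\gamma_i)$ as $\delta\downarrow0$. This convergence is clear for continuous $f_i$, and it extends to $\mathbb L^2$ by isometry. Part (a) follows.

For any $\mu$ and $\gamma_i^*$,
$$\sum_i\|\mu-(f_i,\gamma_i^*)\|^2=\sum_i\|f_i\|^2-n\|\hat q\|^2+n\|\mu-\hat q\|^2 .$$
The infimum of this expression is $\sum_i\|f_i\|^2-V(f)/n$, which gives (b). ∎

From now on, $\hat q$ is any estimate obtained from $q_1,\dots,q_n$ as in part (b), with $\varepsilon\to0$ as the grids are refined. This is the estimator of Cleveland et al. (2016) for $E(c_1)=1$, computed from a global Karcher mean. Their centring step applies one common warping and does not change the orbit of $\hat q$.

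For a box $Q=I_1\times\dots\times I_n$, let $V(f;Q)$ be the supremum of the scores of paths in $Q$. Projecting paths onto $Q$ shows that $V(f;Q)=V(f_11_{I_1},\dots,f_n1_{I_n})$. Boxes $Q_1,Q_2,\dots$ form a *chain* if, in every coordinate, each box ends no later than the next begins. Joining paths gives $V(f)\ge\sum_rV(f;Q_r)$ for any chain.

### 2.2. Noise model and limiting functional

By Lemma 2.1(a), the warpings in Equation (1) do not affect $V$. Let $\xi_{ij}$ be i.i.d. with law $\nu$, and consider
$$X_i(t)=F_i(t,\xi_{i,\lceil m_it\rceil}),\qquad F_i\in\mathbb L^2(dt\otimes\nu).\tag{4}$$
Conditionally on the scalings, Equation (1) corresponds to $F_i(t,\xi)=c_iq(t)+\xi$. We treat two cases.

- In the *scalar case*, the $F_i$ are real. We lift $x\in\mathbb R$ to $\vec x=(x_+,x_-)\in[0,\infty)^2$, where $x_\pm=\max(\pm x,0)$.
- In the *channel case*, the $F_i$ take values in $[0,\infty)^k$, as do the firing rates of $k$ neurons. We put $\vec x=x$.

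In both cases, $|\sum_ix_i|\le|\sum_i\vec x_i|$ and $|\vec x-\vec y|\le|x-y|$. Define the local moment matrix
$$A_i(t)=E[\vec X_i(t)\vec X_i(t)^{\mathsf T}].$$
In the scalar case it is diagonal, with entries $\alpha_i(t)=E[X_i(t)_+^2]$ and $\beta_i(t)=E[X_i(t)_-^2]$.

Given positive semidefinite matrices $A_1,\dots,A_n$, choose independent, finitely valued random vectors $Y_i$ with $E(Y_iY_i^{\mathsf T})=A_i$. The *mixed characteristic polynomial* is
$$\chi(z)=E\det\Big(zI-\sum_iY_iY_i^{\mathsf T}\Big).$$
It depends only on the $A_i$, and all its roots are real (Marcus et al. 2015, Section 4). Denote its largest root by $\lambda(A_1,\dots,A_n)$. This function is symmetric and positively homogeneous of degree one.

**Definition 2** Let
$$H(A_1,\dots,A_n)=\inf\Big\{\sum_ia_i:\ a_i>0,\ \lambda(A_1/a_1,\dots,A_n/a_n)<1\Big\},$$
$$\bar V=\sup_{\text{paths}}\int H\big(A_1(\gamma_1)\dot\gamma_1,\dots,A_n(\gamma_n)\dot\gamma_n\big)\,dt.$$
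We write $\bar V(Q)$ for the supremum over paths in a box $Q$. As for $V$, this amounts to replacing each $F_i$ by $F_i1_{I_i}$.

For $A_i=\operatorname{diag}(\alpha_i,\beta_i)$, we can choose the $Y_i$ on the coordinate axes, which gives
$$\chi(z)=\Big(z-\sum_i\alpha_i\Big)\Big(z-\sum_i\beta_i\Big)-\sum_i\alpha_i\beta_i.\tag{5}$$
For $n=2$ in dimension $k$, we have $\chi(z)=z^{k-2}[(z-\operatorname{tr}A_1)(z-\operatorname{tr}A_2)-\operatorname{tr}(A_1A_2)]$. Hence
$$H(A_1,A_2)=\operatorname{tr}A_1+\operatorname{tr}A_2+2\sqrt{\operatorname{tr}(A_1A_2)}.\tag{6}$$

### 2.3. Illustration

Let $e_1$ and $e_2$ consist of fair random signs, with $m_2\gg m_1$. Within one cell of $e_1$, the two signs agree about half of the time. Run the clock of $e_1$ at double speed while they agree, and stop it otherwise. The clock stays close to the identity, but the inner product rises from about $0$ to about $1/\sqrt2$. The average then has energy about $(1+2^{-1/2})/2$, as in Equation (3). With more functions, each clock must respond to all the others, and the polynomial $\chi$ describes the best compromise.

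## 3. Limit theory on signal estimation

### 3.1. Aligned energy in the quotient space

Our main result identifies the limit of $V$.

**Theorem 3.1** *Let $X_1,\dots,X_n$ follow Equation (4), in the scalar or the channel case. If the resolutions are separated, then $V(X)\to\bar V$ in probability. Consequently, $\|\hat q\|^2\to\bar V/n^2$ in probability.*

*Proof* First suppose that the $F_i$ are *simple*. By this we mean that they are constant in $t$ on each of $K$ equal intervals, and depend on $\xi$ only through its class in a finite partition. We call this class a *letter*.

The intervals divide $[0,1]^n$ into $K^n$ small closed cubes. Every path splits into at most $nK$ pieces, each lying in a small cube. Therefore,
$$V(X)=\sup\sum_rV(X;Q_r),$$
where the supremum is over chains of at most $nK$ boxes, each contained in a small cube.

For such a box $Q$, with side lengths $v_i$ and constant local matrices $A_i$, put $h(Q)=H(v_1A_1,\dots,v_nA_n)$. By Corollary A.2(a) and Jensen's inequality, straight segments are optimal for $\bar V$ within a small cube. Hence $\bar V=\sup\sum_rh(Q_r)$, over the same chains.

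Lemma A.5 gives $V(X;Q)\to h(Q)$ in probability for each box with positive side lengths. The $X_i$ are bounded, so by Lemma 2.1(a), $\sqrt{V(X;Q)}$ is Hölder continuous in the corners of $Q$, with a deterministic constant. The function $h$ is also continuous. A finite net then shows that the convergence is uniform in $Q$. This proves the theorem for simple $F_i$.

Simple functions are dense in both cases. If $F_i$ is replaced by $F_i'$, then $E\|X_i-X_i'\|^2=\|F_i-F_i'\|^2$, so
$$E\big|\sqrt{V(X)}-\sqrt{V(X')}\big|\le\sum_i\|F_i-F_i'\|.$$
Corollary A.2(b), Minkowski's inequality and a change of variables likewise give
$$\big|\sqrt{\bar V}-\sqrt{\bar V'}\big|\le\sum_i\|F_i-F_i'\|.\tag{7}$$
The general result follows by approximation. ∎

*Remark* The limit does not depend on which observation has the finest grid. In particular, take $m_i=2^{K_i}$, where the $K_i$ are i.i.d. uniform on $\{1,\dots,L\}$ and independent of the $\xi_{ij}$, and let $L\to\infty$. After sorting, these resolutions are separated in probability. The theorem therefore also applies to these noises, which are i.i.d. across observations.

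### 3.2. Estimation of the underlying signal

For $\alpha,\beta\ge0$, write
$$R=\sqrt{\frac{(\alpha-\beta)^2}{4}+\frac{\alpha\beta}{n}},\qquad\Psi=\Psi(\alpha,\beta)=\frac{\alpha+\beta}{2}+R.$$

A function $f$ is displayed in the original function space through its integrated form $\int_0^tf|f|$. To describe this curve for the estimate, we fix a parametrisation. Let $\eta_i=\gamma_i\circ\gamma_i^*$ be the total warping applied to $X_i=q+e_i$, and put $\hat q_0=(\hat q,\eta_1^{-1})$.

**Theorem 3.2** *In Equation (1), let $q\in\mathbb L^2$ and $c_i=1$. Let the noise values $\xi$ have mean $0$ and variance $\sigma^2\in(0,\infty)$, and let the resolutions be separated. Put $\alpha(t)=E(q(t)+\xi)_+^2$ and $\beta(t)=E(q(t)+\xi)_-^2$. Then, in probability and uniformly in $t\in[0,1]$,*
$$\text{(a)}\quad\int_0^t\hat q_0^{\,2}\to\int_0^t\Psi,\qquad\qquad\text{(b)}\quad\int_0^t\hat q_0|\hat q_0|\to\int_0^t\frac{\alpha-\beta}{2R}\,\Psi.$$
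*In particular, Equation (3) holds.*

*Proof* Let $T(t)=\int_0^t\Psi$, and note that $\Psi\ge\sigma^2/2$. For $x\in[0,1]^n$, denote the boxes below and above $x$ by $[0,x]$ and $[x,1]$. Lemma A.6 gives
$$\bar V([0,x])\le n\sum_iT(x_i),\qquad\bar V([x,1])\le n\sum_i\big(T(1)-T(x_i)\big),\tag{8}$$
with equality when all $x_i$ are equal. Thus $\bar V=n^2T(1)$, which proves Equation (3).

Theorem 3.1 also gives $V(X;[0,x])\to\bar V([0,x])$, and similarly for $[x,1]$. Both convergences are uniform in $x$, because these functions are monotone in $x$ and their limits are continuous by Equation (7).

The deficit $D$ of Lemma A.6 is continuous and homogeneous, and it vanishes only when its arguments are equal. By compactness, for every $\varepsilon>0$ there is a constant $C$ with
$$|\Psi(B_i)-\Psi(B_j)|\le\varepsilon\sum_l\Psi(B_l)+C\,D(B_1,\dots,B_n).$$
Integrating along paths from $0$ to $x$, we obtain
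$$|T(x_i)-T(x_j)|\le\varepsilon nT(1)+C\Big(n\sum_lT(x_l)-\bar V([0,x])\Big).\tag{9}$$

Now consider the estimated path $x_i(t)=\eta_i(\eta_1^{-1}(t))$, for which $x_1(t)=t$. Its total score is $n^2T(1)+o_P(1)$. Its score up to time $t$ satisfies
$$n^2\int_0^t\hat q_0^{\,2}\le\bar V([0,x(t)])+o_P(1)\le n\sum_iT(x_i(t))+o_P(1).$$
Its score after time $t$ obeys the second bound in Equation (8), up to $o_P(1)$. The two bounds add up to $n^2T(1)$. Hence both displayed inequalities are equalities up to $o_P(1)$, uniformly in $t$. Equation (9) then gives $\sup_t|x_i(t)-t|\to0$, and (a) follows.

For (b), fix $0<|\delta|\le1/2$. Apply Theorem 3.1 and Lemma A.6 to the two-channel functions $(\sqrt{1+\delta}\,X_{i,+},\sqrt{1-\delta}\,X_{i,-})$. Since $n(\hat q_0)_\pm\le\sum_i(X_{i,\pm},x_i)$, we find that, uniformly in $t$,
$$\int_0^t\big(\hat q_0^{\,2}+\delta\,\hat q_0|\hat q_0|\big)\le\int_0^t\Psi\big((1+\delta)\alpha,(1-\delta)\beta\big)+o_P(1).$$
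The function $\Psi$ is homogeneous, and it is smooth on the closed quadrant minus the origin. Differentiation gives
$$\Psi\big((1+\delta)\alpha,(1-\delta)\beta\big)=\Psi+\delta\,\frac{\alpha-\beta}{2R}\,\Psi+O\big(\delta^2(\alpha+\beta)\big).$$
Subtract (a), divide by $|\delta|$, and use both signs of $\delta$. Letting $\delta\to0$ proves (b). ∎

## 4. Alignment results

### 4.1. Pure noise and weak signals

Let $q=0$ and let the noise be symmetric, so that $\alpha=\beta=\sigma^2/2$. At separated resolutions,
$$\|\hat q\|^2\to\frac{\sigma^2}{2}\Big(1+\frac1{\sqrt n}\Big).$$
For $n=100$, the aligned average keeps 55% of the noise energy, whereas the plain average keeps 1%.

This also gives a null value for the least-squares criterion $ls$ used by Cleveland et al. (2016), which compares the cross-sectional variances after and before alignment. For unwarped pure noise,
$$ls\to\frac{(1-n^{-1/2})/2}{1-n^{-1}}=\frac{1}{2+2n^{-1/2}}.$$
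Thus functions with no common signal score below $1/2$.

Theorem 3.2(b) shows that weak signals are amplified. The integrated form of a single unwarped observation has limiting slope $\alpha-\beta$. For the estimate, this slope is multiplied by $\Psi/(2R)$. With symmetric noise, the factor tends to $(1+\sqrt n)/2$ as $q(t)\to0$.

### 4.2. Several channels

Suppose that in each cell exactly one of $k$ channels, chosen uniformly, takes the value $1$ and the others vanish. Then $A_i=I/k$, and
$$\chi(z)=\sum_j(-1)^j\binom nj\binom kj\,j!\,k^{-j}z^{k-j}.$$
Its largest root is $\ell_{n,k}/k$, where $\ell_{n,k}$ is the largest zero of the Laguerre polynomial $L_{\min(n,k)}^{(|n-k|)}$. By Theorem 3.1 and Corollary A.2, at separated resolutions
$$\|\hat q\|^2\to\frac{\ell_{n,k}}{nk}.$$
The limit is symmetric in the number of observations and the number of channels. For $k=2$, we have $\ell_{n,2}=n+\sqrt n$, in agreement with the scalar case.

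### 4.3. Comparison with other resolutions

For two observations, separation is the most favourable case.

**Theorem 4.1** *Let $n=2$ in Equation (4), in the scalar or the channel case, and let $m_1,m_2\to\infty$ in any manner. Then $V(X_1,X_2)\ge\bar V-o_P(1)$.*

In particular, two independent symmetric scalar noises of this form can asymptotically be aligned to a normalised inner product of at least $1/\sqrt2$. By Theorem 3.1, this constant is sharp.

*Proof* By the reduction in the proof of Theorem 3.1, it suffices to treat simple $F_i$ and one box $Q$, with sides $v_1,v_2>0$, inside a small cube. Passing to subsequences, we may assume that $m_1/m_2$ converges in $[0,\infty]$. If the limit is $0$ or $\infty$, Lemma A.5 applies. So assume that it is finite and positive. We have
$$V(X;Q)=\|X_11_{I_1}\|^2+\|X_21_{I_2}\|^2+2\sup\int\langle\vec X_1(\gamma_1),\vec X_2(\gamma_2)\rangle\sqrt{\dot\gamma_1\dot\gamma_2}\,dt,$$
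where the supremum is over paths in $Q$. In the scalar case, this uses the fact that a pair of cells with opposite signs can be crossed by moving one coordinate at a time.

The two squared norms converge to $v_i\operatorname{tr}A_i$. After rescaling the coordinates by $m_1$ and $m_2$, Lemma A.8 shows that the supremum is at least $\sqrt{v_1v_2\operatorname{tr}(A_1A_2)}-o_P(1)$. Equation (6) completes the proof. ∎

*Remark* A weaker comparison holds for every $n$ in the model of Theorem 3.2, whenever all $m_i\to\infty$. For simple $F_i$, consider one of the $K$ intervals $I$. Traverse the positive parts together at equal fractions of their energies, and cross the remaining cells one coordinate at a time. This scores at least $(\sum_i\|X_{i,+}1_I\|)^2$, and the same holds for negative parts. The law of large numbers and approximation give $\|\hat q\|^2\ge\int\max(\alpha,\beta)-o_P(1)$. Since $\Psi\le\max(\alpha,\beta)+\sqrt{\alpha\beta/n}$, no choice of resolutions lowers the limit in Equation (3) by more than $\int\sqrt{\alpha\beta/n}$.

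## 5. Discussion and conclusion

In this paper we have computed the effect of additive noise on norm-preserving registration at separated resolutions. Noise that is asymptotically orthogonal to every fixed function still enters the alignment, through the local energies of its positive and negative parts. The mixed characteristic polynomial combines these energies across observations. With equal scalings, it gives the limiting integrated estimate in closed form for each sample size.

The results concern the global optimum over all warpings. An implementation that restricts slopes or stops at a local optimum may retain less energy. We also do not determine the exact limit on a common grid. It is natural to ask whether Theorem 4.1 extends to $n\ge3$, which would make $(1+n^{-1/2})/2$ the least possible retained fraction for symmetric grid noise. Our proof for two observations uses the geometry of the plane and does not extend directly.

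## Appendix. Detailed proof of the limit theory

Let $U_i$ be finite alphabets with probabilities $p_i(u)>0$. Attach a vector $y_i(u)$ to each letter, and put $A_i=\sum_up_i(u)y_i(u)y_i(u)^{\mathsf T}$. Write $s=(s_1,\dots,s_n)\in\prod_iU_i$.

A *weighting* is a family of positive numbers $g_i(s)=g_i(s_1,\dots,s_i)$ such that
$$\Big|\sum_iz_iy_i(s_i)\Big|^2<\sum_ig_i(s)z_i^2\qquad\text{for all $s$ and all } z\in\mathbb R^n\setminus\{0\}.\tag{A1}$$
Equivalently, $\sum_iy_i(s_i)y_i(s_i)^{\mathsf T}/g_i(s)\prec I$, because both conditions say that the matrix with columns $y_i/\sqrt{g_i}$ has norm less than $1$. Define
$$\operatorname{cost}_i(g)=\max_{s_1,\dots,s_{i-1}}\sum_up_i(u)\,g_i(s_1,\dots,s_{i-1},u).$$

**Lemma A.1** *For $a_i>0$, a weighting with $\operatorname{cost}_i(g)<a_i$ for all $i$ exists if and only if $\lambda(A_1/a_1,\dots,A_n/a_n)<1$. Hence $H(A_1,\dots,A_n)=\inf_g\sum_i\operatorname{cost}_i(g)$.*

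*Proof* Let $\mathcal B_n$ be the set of positive definite matrices. Let $\mathcal B_{j-1}$ consist of the symmetric matrices $B$ for which there are numbers $g(u)>0$ with
$$\sum_up_j(u)g(u)<a_j,\qquad B-y_j(u)y_j(u)^{\mathsf T}/g(u)\in\mathcal B_j\ \text{ for all }u.$$
The required weighting exists exactly when $I\in\mathcal B_0$. Each $\mathcal B_j$ is open, contains large multiples of $I$, and is stable under adding positive semidefinite matrices. Also, $\mathcal B_{j-1}\subset\mathcal B_j$.

Let $Y_i=y_i(s_i)$ for independent letters $s_i$, and put
$$P_j(B)=E\det\Big(B-\sum_{i>j}Y_iY_i^{\mathsf T}/a_i\Big).$$
We claim that $P_j>0$ on $\mathcal B_j$ and $P_j=0$ on its boundary. This is clear for $j=n$. Assume that it holds for $j$.

A determinant is affine along rank-one directions, so $P_j(B-tyy^{\mathsf T})=P_j(B)-tD_y(B)$ for a polynomial $D_y$. For $B\in\mathcal B_j$ and $y\ne0$, the values $t\ge0$ with $B-tyy^{\mathsf T}\in\mathcal B_j$ form a bounded interval $[0,t^*)$. Since $P_j$ vanishes on the boundary, $D_y(B)>0$ and $t^*=P_j(B)/D_y(B)$. Thus, for $g>0$,
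$$B-yy^{\mathsf T}/g\in\mathcal B_j\iff g>D_y(B)/P_j(B),$$
and this also holds for $y=0$. With $\bar D=\sum_up_j(u)D_{y_j(u)}$, we have $P_{j-1}=P_j-\bar D/a_j$. Consequently,
$$\mathcal B_{j-1}=\{B\in\mathcal B_j:P_{j-1}(B)>0\}.$$

At a boundary point $B$ of $\mathcal B_{j-1}$, continuity gives $P_{j-1}(B)\ge0$. If $B\in\mathcal B_j$, the last display forces equality. Otherwise $B$ lies on the boundary of $\mathcal B_j$, where $P_j=0$ and $\bar D\ge0$, and equality again follows. This proves the claim.

Hence $\{z:zI\in\mathcal B_0\}$ is an open half-line whose endpoint is the largest root of $P_0(zI)$. This root is $\lambda(A_1/a_1,\dots,A_n/a_n)$. ∎

**Corollary A.2**

(a) *$H(v_1A_1,\dots,v_nA_n)$ is concave, nondecreasing and homogeneous in $v\in[0,\infty)^n$.*

(b) *If $Y_i$ and $Y_i'$ are jointly distributed random vectors with second-moment matrices $A_i$ and $A_i'$, then*
$$\big|\sqrt{H(A_1,\dots,A_n)}-\sqrt{H(A_1',\dots,A_n')}\big|\le\sum_i\big(E|Y_i-Y_i'|^2\big)^{1/2}.$$
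*In particular, $H$ is continuous.*

(c) *$H(A,\dots,A)=n\,\lambda(A,\dots,A)$.*

*Proof* For (b), replace $(Y_i,Y_i')$ by a finitely valued pair with the same joint second moments. Put $w_i=y_i'-y_i$, $\delta_i=(E|w_i|^2+\varepsilon)^{1/2}$ and $\delta=\sum_i\delta_i$. Then $h_i=(|w_i(s_i)|^2+\varepsilon)\delta/\delta_i$ satisfies $\sum_i|w_i|^2/h_i<1$. It is therefore a weighting for $w$, of total cost $\delta^2$.

If $g$ is a weighting for $y$, then $(1+\theta)g+(1+\theta^{-1})h$ is a weighting for $y'$, for every $\theta>0$. Optimising over $\theta$ and $g$, letting $\varepsilon\to0$, and exchanging $y$ with $y'$ proves the bound. Continuity follows by taking $Y_i=A_i^{1/2}Z$ with $Z$ standard normal.

For positive $v$, Definition 2 writes $H(v_1A_1,\dots,v_nA_n)$ as the infimum of $\sum_iv_ia_i$ over the set $\{a:\lambda(A_1/a_1,\dots,A_n/a_n)<1\}$. Together with continuity, this gives (a). By Lemma A.1 and Equation (A1), that set is convex. When the $A_i$ are equal it is also symmetric, so we may take all $a_i$ equal, which gives (c). ∎

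Weightings will give the upper bound on $V$. The lower bound comes from a dual problem. A *plan* is a family $\pi=(\pi_1,\dots,\pi_n)$ of probability distributions on $\prod_iU_i$ such that, under $\pi_i$, the letter $s_i$ has law $p_i$ and is independent of $(s_1,\dots,s_{i-1})$. Let
$$\Phi(\pi)=\sum_s\Big|\sum_i\sqrt{\pi_i(s)}\,y_i(s_i)\Big|^2.$$

**Lemma A.3** *If all $y_i(u)$ have nonnegative entries, then $\max_\pi\Phi(\pi)=H(A_1,\dots,A_n)$.*

*Proof* Let $\mathcal K$ be the convex set of positive families $g_i(s)$ that satisfy Equation (A1), where $g_i$ may now depend on all letters. Fix $s$, and let $G$ be the Gram matrix of the vectors $y_i(s_i)$. Its entries are nonnegative. For a positive vector $z$, put $g_i=(Gz)_i/z_i$. Then, for every $w$,
$$\sum_{i,j}G_{ij}w_iw_j\le\sum_{i,j}G_{ij}\frac{z_j}{z_i}w_i^2=\sum_ig_iw_i^2,$$
with equality at $w=z$. Taking $z_i=\sqrt{\pi_i(s)+\varepsilon}$, adding $\varepsilon$ to $g_i$, and letting $\varepsilon\to0$ shows that
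$$\Phi(\pi)=\inf_{g\in\mathcal K}\sum_{i,s}\pi_i(s)g_i(s).$$

Plans form a compact convex set. A bilinear function on the product of a compact convex set and a convex set satisfies the minimax equality (Sion 1958). Therefore,
$$\max_\pi\Phi(\pi)=\inf_{g\in\mathcal K}\sum_i\max_{\pi_i}\sum_s\pi_i(s)g_i(s).$$
The inner maximum equals $\operatorname{cost}_i(g^*)$, where $g_i^*(s_1,\dots,s_i)=\max_{s_{i+1},\dots,s_n}g_i(s)$. The family $g^*$ is a weighting, and every weighting arises in this way. Lemma A.1 completes the proof. ∎

Now let $s_i(t)$ be the step function with i.i.d. letters of law $p_i$ on $m_i$ equal cells. For an interval $J$, put
$$\operatorname{disc}_i(J)=\sum_u\Big|\,|\{t\in J:s_i(t)=u\}|-p_i(u)|J|\,\Big|.$$
Let $\Delta_i(N)$ be the supremum of $\sum_r\operatorname{disc}_i(J_r)$ over families of at most $N$ non-overlapping intervals.

**Lemma A.4** *If $N\ge1$ and $N/m_i\to0$, then $E\Delta_i(N)\to0$.*

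*Proof* Group the cells into consecutive blocks of $b$ cells. Each $J_r$ consists of complete blocks and a remainder of length at most $2b/m_i$. Discrepancy is subadditive and is at most twice the length. By the binomial variance formula, a complete block has expected discrepancy at most $\sqrt{b|U_i|}/m_i$. Hence
$$E\Delta_i(N)\le\sqrt{|U_i|/b}+4Nb/m_i.$$
Let $N/m_i\to0$, and then let $b\to\infty$. ∎

**Lemma A.5** *Suppose that $X_i(t)$ depends only on the letter $s_i(t)$, with $\vec X_i(t)=y_i(s_i(t))$. At separated resolutions, for every box $Q$ with sides $v_i>0$,*
$$V(X;Q)\to H(v_1A_1,\dots,v_nA_n)\quad\text{in probability}.$$

*Proof* Put $N_i=1+m_1+\dots+m_{i-1}$. We use only two facts: $s_i$ has at most $m_i$ cells, and $\Delta_i(N_i)\to0$ in probability. Rescaling $Q$ to the unit cube preserves both facts and multiplies $y_i$ by $\sqrt{v_i}$. We may therefore take $Q=[0,1]^n$.

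*Upper bound.* Fix a weighting $g$. By Equation (A1), the score of a path is at most
$$\sum_i\int g_i\big(s_1(\gamma_1),\dots,s_i(\gamma_i)\big)\,\dot\gamma_i\,dt.$$
The time axis splits into at most $N_i$ intervals on which the first $i-1$ letters are constant, and $\gamma_i$ maps these onto non-overlapping intervals. The $i$th integral is therefore at most
$$\operatorname{cost}_i(g)+\Delta_i(N_i)\max_sg_i(s).$$
By Lemma A.1, $V(X)\le H+o_P(1)$.

*Lower bound.* Fix a plan with $\pi_*=\min_{i,s}\pi_i(s)>0$. Such plans are dense, by mixing with the product distribution. For a word $\tau$ of length $j\le n$, let $\pi_i(\tau)$ be the probability that $s$ begins with $\tau$. For $j<n$,
$$\pi_{j+1}(\tau u)=p_{j+1}(u)\pi_{j+1}(\tau),\qquad\sum_u\pi_i(\tau u)=\pi_i(\tau).\tag{A2}$$
Say that a box has *type* $\tau$ and *size* $\theta$ if two conditions hold:

- its $i$th side has length $\theta\pi_i(\tau)$ for every $i$;
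- $s_i=\tau_i$ in the interior of that side for every $i\le j$.

For $j=0,\dots,n$, we construct a chain of at most $N_{j+1}$ boxes whose types have length $j$. We start with the unit cube, which has the empty type and size $1$.

Consider a box at stage $j<n$, with type $\tau$, size $\theta$ and $(j+1)$th side $J$. Cut $J$ at the cell boundaries of $s_{j+1}$. If the pieces carrying a letter $u$ have total length greater than $p_{j+1}(u)|J|$, shorten or discard pieces until the total equals this value. Give a remaining piece of length $l$ and letter $u$ the size $\theta'=l/\pi_{j+1}(\tau u)$. By Equation (A2), for each $u$ these sizes add up to a number between $\theta-\operatorname{disc}_{j+1}(J)/\pi_*$ and $\theta$.

Go through the pieces from left to right. For every $i\ne j+1$, assign to the piece the next unused subinterval of the $i$th side, of length $\theta'\pi_i(\tau u)$. There is enough room, because the total length required is at most $\theta\sum_u\pi_i(\tau u)=\theta\pi_i(\tau)$. Each piece thus produces a box of type $\tau u$ and size $\theta'$, and these boxes form a chain inside the original box.

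Do this for every box at stage $j$. Their $(j+1)$th sides do not overlap, so the number of boxes grows by at most $m_{j+1}$. The total size of type $\tau u$ is at least the total size of type $\tau$, minus $\Delta_{j+1}(N_{j+1})/\pi_*$. At stage $n$, each type $s$ therefore has total size $1-o_P(1)$.

A box of type $s$ and size $\theta$ contains a path of score $\theta|\sum_i\sqrt{\pi_i(s)}\,y_i(s_i)|^2$. In the channel case, take its diagonal. In the scalar case, first move linearly the coordinates where $X_i>0$, and then the others. Thus $V(X)\ge\Phi(\pi)-o_P(1)$, and Lemma A.3 completes the proof. ∎

The next inequality shows that the diagonal path is optimal for a common scalar signal. For $B=\operatorname{diag}(\alpha,\beta)$, write $\Psi(B)=\Psi(\alpha,\beta)$.

**Lemma A.6** *For nonnegative diagonal $2\times2$ matrices $B_i$,*
$$D(B_1,\dots,B_n):=n\sum_i\Psi(B_i)-H(B_1,\dots,B_n)\ge0,$$
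*with equality if and only if $B_1=\dots=B_n$.*

*Proof* Equation (5) gives $\lambda(B,\dots,B)=n\Psi(B)$. By Corollary A.2(c), $D=0$ when the matrices are equal.

In general, write $B_i=a_iC_i$, with $a_i=n\Psi(B_i)$ and $n\Psi(C_i)=1$. If $B_i=0$, any such normalised $C_i$ may be used. By Definition 2 and continuity, for all $b_i>0$,
$$H(B_1,\dots,B_n)\le\lambda(C_1/b_1,\dots,C_n/b_n)\sum_ia_ib_i.\tag{A3}$$

Write $C_i=\operatorname{diag}(u_i+w_i,u_i-w_i)$, and let $r_i$ be the value of $R$ at $C_i$. Then
$$u_i+r_i=\frac1n,\qquad u_i^2-w_i^2=n(r_i^2-w_i^2).$$
Eliminating $u_i$ gives
$$r_i=\sqrt{w_i^2+\frac1{n(n-1)^2}}-\frac1{n(n-1)}.$$
Hence $|r_i-r_j|<|w_i-w_j|$ unless $C_i=C_j$. By Equation (5),
$$\begin{aligned}\lambda(C_1,\dots,C_n)&=\sum_iu_i+\Big[\Big(\sum_iw_i\Big)^2+\sum_i(u_i^2-w_i^2)\Big]^{1/2}\\&=\sum_iu_i+\Big[\Big(\sum_ir_i\Big)^2+\sum_{i<j}\big((r_i-r_j)^2-(w_i-w_j)^2\big)\Big]^{1/2}\le1,\end{aligned}$$
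with equality only if all $C_i$ are equal. Taking $b_i=1$ in Equation (A3) proves that $D\ge0$.

Suppose that $D=0$ and that not all $B_i$ vanish. Then the $C_i$ are equal, and the right side of Equation (A3) is minimised at $b=(1,\dots,1)$. Near this point, the factor $\lambda$ is smooth, symmetric and homogeneous of degree $-1$ in $b$. Each of its partial derivatives there is thus $-1/n$. The first-order condition gives $a_i=n^{-1}\sum_ja_j$, so all $B_i$ are equal. ∎

It remains to prove the planar bound used in Theorem 4.1. The next lemma is a continuous form of the labelling proof of the Erdős–Szekeres theorem (Seidenberg 1959). The functional in it also governs longest increasing subsequences of random points (Deuschel and Zeitouni 1995).

**Lemma A.7** *Let $M\ge0$ be a bounded, compactly supported Borel function on $\mathbb R^2$ that is locally constant at almost every point. Let $L^\uparrow$ be the supremum of $\int\sqrt{M|\dot x\dot y|}$ over absolutely continuous curves with $x$ and $y$ nondecreasing. Define $L^\downarrow$ likewise, with $y$ nonincreasing. Then*
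$$\iint M\le2L^\uparrow L^\downarrow.$$

*Proof* Let $\phi(P)$ and $\psi(P)$ be the two suprema restricted to curves ending at $P$. Both are monotone in each coordinate, and such functions are differentiable almost everywhere (Chabrillac and Crouzeix 1987). Let $Z$ be the set where both are differentiable and $M$ is positive and locally constant.

At a point of $Z$, appending a short segment gives $\phi_xh+\phi_yh'\ge\sqrt{Mhh'}$ for all $h,h'\ge0$. Hence $\phi_x,\phi_y>0$ and $\phi_x\phi_y\ge M/4$. Similarly, $\psi_x>0>\psi_y$ and $\psi_x|\psi_y|\ge M/4$. The absolute Jacobian of $(\phi,\psi)$ is therefore
$$\phi_x|\psi_y|+\phi_y\psi_x\ge M/2.$$

Any two distinct points of $Z$ are joined by a segment of one of the two kinds. The corresponding function has a positive derivative at the start of that segment and is nondecreasing along it. Thus $(\phi,\psi)$ is injective on $Z$. By the area formula (Federer 1969, 3.1.8 and 3.2.3), the integral of the absolute Jacobian over $Z$ equals the area of the image. The image lies in $[0,L^\uparrow]\times[0,L^\downarrow]$. ∎

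Finally, place two independent i.i.d. letter sequences on the unit cells of $\mathbb R$, with nonnegative vectors $y_i(u)$. Put
$$M(x,y)=\langle y_1(s_1(x)),y_2(s_2(y))\rangle^2,\qquad\kappa=EM=\operatorname{tr}(A_1A_2).$$
Let $L(Q)$ be the supremum of $\int\sqrt{M\dot x\dot y}$ over nondecreasing curves in a box $Q$.

**Lemma A.8** *There is a continuous homogeneous function $G(v_1,v_2)\ge\sqrt{\kappa v_1v_2}$ such that $L(NQ)/N\to G(v_1,v_2)$ in probability as $N\to\infty$. Here $v_1,v_2$ are the side lengths of $Q$, and the convergence is uniform over boxes in a bounded region.*

*Proof* Consider a lattice box with sides $l_1,l_2$. Resampling the letter of one column lowers the value of a given curve by at most $C\sqrt h$, where $h$ is the height it gains in that column. These heights add up to at most $l_2$, and the same argument applies to rows. The Efron–Stein inequality $\operatorname{Var}L\le\sum_jE(L-L^{(j)})_+^2$, in which $L^{(j)}$ has the $j$th letter resampled (Boucheron, Lugosi, and Massart 2013, Theorem 3.1), gives $\operatorname{Var}L\le C^2(l_1+l_2)$.

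The mean of $L$ is superadditive in $(l_1,l_2)$ and is at most $C\sqrt{l_1l_2}$. Removing a strip of width $\delta$ from a box of height $l_2$ lowers $L$ by at most $C\sqrt{\delta l_2}$, and likewise in the other direction. Fekete's lemma gives a limit for rational side lengths. The variance bound and the strip bound extend this to the stated uniform convergence. The limit $G$ is homogeneous and superadditive, and hence concave.

Suppose that $a,b>0$ and $G(v_1,v_2)\le av_1+bv_2$ for all $v_1,v_2\ge0$. The region
$$\Omega=\{(x,y):|ax+by|<1/2,\ |ax-by|<1/2\}$$
has area $1/(2ab)$. The part of a nondecreasing curve inside $N\Omega$ lies in a box whose sides satisfy $al_1+bl_2\le N$. So, for the function $M1_{N\Omega}$, we have $L^\uparrow\le N(1+o_P(1))$. Reflection in the $x$-axis preserves $\Omega$ and the law of the letters, so the same bound holds for $L^\downarrow$.

The integral $\iint_{N\Omega}M$ has mean $\kappa N^2/(2ab)$ and variance $O(N^3)$. Lemma A.7 thus gives $\kappa\le4ab$, and therefore $av_1+bv_2\ge\sqrt{\kappa v_1v_2}$. Being concave, homogeneous, continuous and nonnegative, $G$ is the infimum of its linear majorants with $a,b>0$. This proves the bound. ∎
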